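# Uniformly Accurate Blind Deconvolution Takes $\pi K^2/\log K$ Samples, and Convex and Nonconvex Optimization Both Take Twice as Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk of noisy blind deconvolution when the random Fourier design is drawn once and the estimator must handle every signal. With $m$ samples in dimension $K$, Chen, Fan, Wang and Yan bounded this risk from below by $\sigma^2K/\log m$. We prove three results.

1. Over incoherent signals the risk is of order $\sigma^2\big(K+e^{(\pi+o(1))K^2/m}\big)$, so the rate $\sigma^2K$ sets in at the sharp threshold $m=\pi K^2/\log K$. We also find the threshold for phase-shift-keyed messages.
2. Signals of bounded energy have an error floor, whose order we identify.
3. The standard convex and nonconvex estimators are uniformly near-minimax above $m=2\pi K^2/\log K$, and lose a power of $K$ below it.

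## 1 Introduction and motivation

Consider the task of estimating $Z^\star=h^\star x^{\star\mathsf H}$, with $h^\star,x^\star\in\mathbb C^K$, from the samples
$$y_j=b_j^{\mathsf H}h^\star x^{\star\mathsf H}a_j+\xi_j,\qquad 1\le j\le m,$$
abbreviated as $y=\mathcal A(Z^\star)+\xi$. In the random Fourier design of [1], the $b_j$ are partial Fourier vectors and the $a_j$ are Gaussian. In a communication link, $h^\star$ is a channel with $K$ taps, $x^\star$ is a message, and $A=[a_1,\dots,a_m]^{\mathsf H}$ is a code. A code is chosen once and then used for all messages. This paper asks what accuracy can be guaranteed for all of them.

### 1.1 Convex and nonconvex estimators

Chen, Fan, Wang and Yan [3] analyzed the objectives
$$g(Z)=\|\mathcal A(Z)-y\|_2^2+2\lambda\|Z\|_*,\qquad f(h,x)=\|\mathcal A(hx^{\mathsf H})-y\|_2^2+\lambda\|h\|_2^2+\lambda\|x\|_2^2,$$
where $\lambda=C_\lambda\sigma\sqrt{K\log m}$ and $\sigma$ is the noise level. For a $\mu$-incoherent signal well above the noise, both lead to an error $O(\sigma\sqrt{K\log m})$ once $m\gtrsim\mu^2K\log^9m$. We write $Z_{\rm cvx}$ for any minimizer of $g$, and $Z_{\rm ncvx}=hx^{\mathsf H}$ for any global minimizer $(h,x)$ of $f$.

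### 1.2 Inadequacy of prior theory

The benchmark for optimality in [3] is the minimax risk given the design,
$$\mathcal R(\mathcal M)=\inf_{\widehat Z}\sup_{Z^\star\in\mathcal M}\mathbb E\big[\|\widehat Z-Z^\star\|_{\rm F}^2\,\big|\,A\big].$$
Theorem 5 of [3] gives $\mathcal R(\mathcal M^\star)\gtrsim\sigma^2K/\log m$, where $\mathcal M^\star$ contains all matrices of rank at most one. The two sides of the comparison order their quantifiers differently.

- In the upper bounds, the signal is fixed before the design is drawn.
- In $\mathcal R$, the worst signal is chosen after the design is drawn.

The upper bounds therefore do not control $\mathcal R$, and two questions remain.

1. (Minimax risk) *How far can the lower bound on $\mathcal R$ be raised?*
2. (Uniform guarantees) *From which sample size do the two estimators work for all signals under one design?*

We answer both with sharp constants in the exponents and thresholds.

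| Source | Signals | $\mathcal R/\sigma^2$ | Threshold for the rate $\sigma^2K$ |
|---|---|---|---|
| [3] | all rank-one | $\gtrsim K/\log m$ | — |
| **This paper** | all rank-one, $m=o(K^2/\log K)$ | $e^{(2\pi+o(1))K^2/m}$ | — |
| **This paper** | incoherent | $\asymp K+e^{(\pi+o(1))K^2/m}$ | $\pi K^2/\log K$ |
| **This paper** | incoherent, $q$-PSK messages | $\asymp K+e^{(2+o(1))K\sqrt{(\log q)/m}}$ | $4(\log q)K^2/\log^2K$ |

### 1.3 Paper organization and notation

Section 2 states the results, Section 3 relates them to earlier work, and Section 4 lists what remains open. The proofs are in the appendices.

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\mathcal A^*(\zeta)=\sum_j\zeta_jb_ja_j^{\mathsf H}$ for the adjoint of $\mathcal A$. The tangent space at $hx^{\mathsf H}\neq0$ is $T=\{ux^{\mathsf H}+hv^{\mathsf H}:v\perp x\}$, with orthogonal projection $\mathcal P_T$. Set
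$$r=m/K,\qquad \kappa=K^2/m,\qquad \beta=\mu\sqrt{K/m}.$$
"With high probability" means with probability tending to one as $K\to\infty$. Implied constants may depend on the fixed parameters $\epsilon$, $\eta$ and $q$.

## 2 Main results

### 2.1 The minimax risk under a fixed design

**Model and assumptions.** The following is in force throughout.

**Assumption 1.**

- The entries of $A$ are i.i.d. $\mathcal{CN}(0,1)$.
- $B=[b_1,\dots,b_m]^{\mathsf H}$ is made of the first $K$ columns of the unitary $m\times m$ DFT matrix.
- The noise $\xi\sim\mathcal{CN}(0,\sigma^2I_m)$ is independent of $A$.
- $2\le\mu\le K^{o(1)}$ and $C_0\mu^2K\log m\le m=o(K^2)$, for a large universal constant $C_0$.

Call $h$ *$\mu$-incoherent* if $\sqrt m\|Bh\|_\infty\le\mu\|h\|_2$. Let $\mathcal M_\mu$ be the set of all $hx^{\mathsf H}$ with $h$ $\mu$-incoherent and $\|x\|_2=1$. Let $\mathcal M_{\mu,q}$ be the subset in which $x$ belongs to
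$$\mathcal X_q=\{x:(\sqrt Kx_k)^q=1\text{ for all }k\}.$$
These are the phase-shift-keyed (PSK) messages, and $q=2$ gives binary ones.

**Main theory.** The first result identifies the risk.

**Theorem 1 (Minimax risk).** *Fix $\epsilon\in(0,1)$ and an integer $q\ge2$. With high probability, for all $\sigma>0$,*
$$\sigma^2\big(K+e^{(1-\epsilon)E}\big)\lesssim\mathcal R(\mathcal M)\lesssim\sigma^2\big(K+e^{(1+\epsilon)E}\big)$$
*in each of the following cases:*

- *(a) $\mathcal M=\mathcal M_\mu$ and $E=\pi K^2/m$;*
- *(b) $\mathcal M=\mathcal M_{\mu,q}$ and $E=2K\sqrt{(\log q)/m}$;*
- *(c) $\mathcal M=\mathcal M^\star$ and $E=2\pi K^2/m$, provided $m=o(K^2/\log K)$.*

These classes contain signals of every magnitude. Under an energy constraint the exponential term saturates. Let $\mathcal B_\mu=\{Z\in\mathcal M_\mu:\|Z\|_{\rm F}\le1\}$.

**Theorem 2 (Error floor).** *Fix $\epsilon\in(0,1)$. With high probability, for all $0<\sigma\le K^{-1/2}$,*
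$$\sigma^2K+\min\Big\{\frac{\mu^2K}m,\ \sigma^2e^{(1-\epsilon)\pi K^2/m}\Big\}\lesssim\mathcal R(\mathcal B_\mu)\lesssim\sigma^2K+\min\Big\{\frac{\mu^2K}m,\ \sigma^2e^{(1+\epsilon)\pi K^2/m}\Big\}.$$

### 2.2 Convex and nonconvex optimization under a fixed design

**Theorem 3 (Sharp threshold for both estimators).** *Fix $\epsilon\in(0,1)$ and let $\lambda=C_\lambda\sigma\sqrt{K\log m}$ for a large enough constant $C_\lambda$. Let $\widehat Z$ be $Z_{\rm cvx}$ or $Z_{\rm ncvx}$. The following hold with high probability.*

*(a) If $m\le(2\pi-\epsilon)K^2/\log K$, then some $Z^\star\in\mathcal M_\mu$ satisfies*
$$\mathbb P\big(\|\widehat Z-Z^\star\|_{\rm F}^2\ge K^{c}\,\mathcal R(\mathcal M_\mu)\,\big|\,A\big)\ge1/3,$$
*where $c>0$ depends only on $\epsilon$.*

*(b) If $m\ge(2\pi+\epsilon)K^2/\log K$, then every $Z^\star\in\mathcal M_\mu$ satisfies*
$$\mathbb P\big(\|\widehat Z-Z^\star\|_{\rm F}\le3\lambda\,\big|\,A\big)\ge1-O(m^{-10}).$$

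**Remark 1.** Part (a) holds for any choice of stationary point of $f$. Its signal has a pure delay as its channel and an arbitrarily large magnitude, so it meets the incoherence and noise conditions of [3]. Part (b) needs no condition on the noise level.

### 2.3 Insights

- *Limits of the known guarantees.* No theorem of [3] is contradicted, because the hard signals depend on $A$. But at $m=K\,{\rm polylog}\,K$, the risk that [3] bounds from below is $\sigma^2\exp(K/{\rm polylog}\,K)$. At that sample size, no estimator has a uniform version of their guarantee, even for binary messages.
- *The mechanism.* A message can be orthogonal to $K-1$ consecutive $a_j$, which silences a band of frequencies. A perturbation of the channel can be confined to this band up to a fraction $e^{-(\pi+o(1))K^2/m}$ of its energy. Incoherence limits its relative energy to $\mu^2K/m$, which is the floor.
- *The factor two.* Along the hidden direction the noise is amplified by $\Gamma\approx e^{\pi K^2/(2m)}$, whereas the bias caused by the penalty is amplified by $\Gamma^2$. The first effect reaches $\sqrt K$ at $m=\pi K^2/\log K$, and the second at twice that value.

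## 3 Prior art

Blind deconvolution by lifting was introduced in [1]. For a signal fixed in advance, near-optimal accuracy was obtained by gradient descent in [11] and by convex relaxation in [3]. Pinilla and Egiazarian [15] recently proved the log-free rate $\sigma\sqrt K$ from $m\gtrsim\mu^2K\log K$ samples, with a matching lower bound, again for a fixed signal.

Less is known uniformly over signals. When both designs are Gaussian, $O(K)$ samples give uniform stability [2]. For generic subspaces, Kech and Krahmer [6] found the exact injectivity threshold, with an unquantified stability constant.

The closest work is that of Krahmer and Stöger [9]. For a specially built $B$ and adversarial noise, they show that the convex program is polynomially ill-conditioned. We borrow from them the device of a message orthogonal to a block of design vectors. They also prove a uniform error bound that does not vanish with the noise; see [8] for a fixed-signal refinement. Our lower bounds concern the standard Fourier $B$, Gaussian noise and all estimators. In particular, Theorem 2 shows that a floor is unavoidable unless the noise is exponentially small in $K^2/m$.

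Several tools come from elsewhere. The concentrated polynomial is Dolph's Chebyshev window [4], and its optimality rests on the Remez inequality of [17]. Onatski and Kargin [14] used concentrated windows to bound the least singular value of rectangular random circulant matrices, which corresponds to one fixed message here. Lemma 3 follows from the Schur algorithm and the nonlinear Plancherel identity [16]. The second moment argument for PSK messages is modeled on Gaussian vector balancing [19]. We also adapt restricted strong convexity with a spikiness term [12], the splitting of a Gaussian sample [13], and limiting objectives for penalized estimators [7].

## 4 Discussion

Under one Fourier design, uniform accuracy requires nearly quadratically many samples, and the usual penalties double the requirement. Three questions remain. First, our estimator between the two thresholds uses constrained least squares, and we do not know a polynomial-time substitute. Second, Theorem 3(b) concerns minimizers, so the uniform behavior of gradient iterates is open. Third, we have not treated polynomially large $\mu$, where the thresholds may move.

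## Appendix structure

Appendix A computes the worst-case noise amplification. Appendix B proves Theorems 1 and 2, and Appendix C proves Theorem 3. Appendix D proves the auxiliary estimates on the design.

## A Analysis: noise amplification

For a unit vector $x$ let $\Sigma_x=\sum_j|a_j^{\mathsf H}x|^2b_jb_j^{\mathsf H}$, so that $u^{\mathsf H}\Sigma_xu=\|\mathcal A(ux^{\mathsf H})\|_2^2$. Define
$$\Gamma(x)=\lambda_{\min}(\Sigma_x)^{-1/2},\qquad\Gamma_k=\sup_{1\le{\rm rank}\,\Delta\le k}\frac{\|\Delta\|_{\rm F}}{\|\mathcal A(\Delta)\|_2}.$$
Thus $\Gamma_1=\max_x\Gamma(x)$.

**Proposition 1.** *With high probability,*
$$\log\Gamma_1=\Big(\frac\pi2+o(1)\Big)\kappa,\qquad\max_{x\in\mathcal X_q}\log\Gamma(x)=(1+o(1))\sqrt{\kappa\log q},\qquad\Gamma(e_1)\le\log K.$$
*If $\kappa/\log K\to\infty$, then also $\log\Gamma_2=(\pi+o(1))\kappa$ with high probability.*

### A.1 Preliminaries

In this appendix $s\to\infty$ with $s=o(K)$. The points $\theta_j=2\pi j/m$ of the circle, which we identify with $(-\pi,\pi]$, are called nodes. Let $\mathcal T_n$ be the space of sums $\sum_{l=0}^{n-1}c_le^{il\theta}$. The coefficients may be row vectors, in which case $|\cdot|$ is the Euclidean norm. After relabeling the samples, $\sqrt m\,b_j^{\mathsf H}u=\sum_lu_{l+1}e^{il\theta_j}$. For $P\in\mathcal T_n$ and $n\le m$,
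$$\frac1m\sum_j|P(\theta_j)|^2=\frac1{2\pi}\int|P|^2\ge\frac{\|P\|_\infty^2}n.\tag{A.1}$$
The kernel $D_d(\theta)=d^{-1}\sum_{l=0}^{d-1}e^{il\theta}$ satisfies $D_d(0)=1$, $|D_d(\theta)|\le\min\{1,\pi/(d|\theta|)\}$ and $\sum_j|D_d(\theta_j)|^2=m/d$. We write $\mathsf T_n$ for the Chebyshev polynomial.

**Lemma 1 (A concentrated polynomial).** *There are a real trigonometric polynomial $\Phi$ of degree at most $K/2-1$ and a set $I$ of $(2/\pi+o(1))rs$ consecutive indices such that, with $\Phi_j=\Phi(\theta_j)$,*
$$\Phi(0)\ge e^s,\qquad\Phi_j\ge0\ \ (j\in I),\qquad|\Phi_j|\le1\ \ (j\notin I),\qquad\sum_{j\notin I}|\Phi_j|\le rs,$$
$$\sum_j\log(1+\Phi_j^2)\le(1+o(1))rs^2.$$

*Proof.* Let $d=\lceil K/s\rceil$, let $n$ be the largest even integer at most $K-2d$, and let $a=2(s+1)/n$. Take $I=\{j:|\theta_j|\le a\}$ and
$$\Phi(\theta)=|D_d(\theta)|^2\,\mathsf T_n\Big(\frac{\cos(\theta/2)}{\cos(a/2)}\Big).$$
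The Chebyshev factor is at least $1$ on $[-a,a]$ and at most $1$ in modulus elsewhere. Since ${\rm arccosh}(\sec t)\ge t$, we have $\Phi(0)\ge\frac12e^{na/2}\ge e^s$. This gives all claims but the last.

On $[-a,a]$, the bound ${\rm arccosh}\,t\le\sqrt{t^2-1}$ gives
$$\log(1+\Phi^2)\le\log2+\frac{n\sqrt{a^2-\theta^2}}{\cos(a/2)}.$$
Moreover $\sum_{j\in I}\sqrt{a^2-\theta_j^2}\le ma^2/4+a$, and $nma^2/4=(1+o(1))rs^2$. All other terms total $O(rs)$. ∎

Multiplying $\Phi$ by a character gives an element of $\mathcal T_{K-1}$. Let $u_\Phi\in\mathbb C^K$ be its coefficient vector, with last entry zero. Then $\sqrt m|b_j^{\mathsf H}u_\Phi|=|\Phi_j|$, and $\|u_\Phi\|_2^2\ge e^{2s}/K$ by (A.1).

The next lemma says that large amplification is always caused by one short arc.

**Lemma 2 (Localization).** *Fix $\eta\in(0,1)$. Suppose $\Delta\ne0$ and $\|\mathcal A(\Delta)\|_2\le e^{-s}\|\Delta\|_{\rm F}$. Then there are $P\in\mathcal T_n$ with $n\le(1+\eta)K$, taking values in the row space of $\Delta$, and an arc $J$ of deterministic length $O(s/K)$, such that:*

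- *(a) $\|P\|_\infty=e^s$ and $\sum_j|P(\theta_j)a_j|^2\le rs$;*
- *(b) $|P|\le1$ off $J$, and $\int_{J^c}|P|^2=O(s/K)$;*
- *(c) for $1\le t\le e^s/2$, the set $\{|P|>t\}$ contains at least $\frac m{2\pi}{\rm Leb}\{|P|>t\}-O(s)$ nodes.*

*Proof.* Define $Q\in\mathcal T_K$ by $Q(\theta_j)=\sqrt m\,b_j^{\mathsf H}\Delta$, and let $d=\lceil K/s\rceil$. Then
$$\sum_l\sum_j|D_d(\theta_j-\theta_l)Q(\theta_j)a_j|^2\le rs\,e^{-2s}\sum_l|Q(\theta_l)|^2.$$
So for some $l$ with $Q(\theta_l)\ne0$, the inner sum is at most $rs\,e^{-2s}|Q(\theta_l)|^2$. A scalar multiple $P_1$ of $D_d(\cdot-\theta_l)Q$ therefore satisfies (a).

Let $|P_1|$ peak at $\theta_*$. Put $k=\lceil s\rceil+1$, $d'=\lfloor\eta K/(2k)\rfloor$ and $\omega=e\pi/d'$. Define
$$P=D_{d'}(\cdot-\theta_*)^kP_1,\qquad J=[\theta_*-\omega,\theta_*+\omega].$$
Property (a) persists. Off $J$ we have $|P|\le|D_{d'}(\cdot-\theta_*)|$, which gives (b).

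For (c), the trigonometric polynomial $F=|P|^2-t^2$ extends to an entire function with $|F(\theta)|\le e^{2s+n|{\rm Im}\,\theta|}$ and $F(\theta_*)\ge\frac34e^{2s}$. Jensen's formula on the disc of radius $e\omega$ about $\theta_*$ shows that $F$ has at most $1+en\omega=O(s)$ zeros in $J$. Hence $\{|P|>t\}$ is a union of $O(s)$ arcs. An arc of length $\ell$ contains at least $m\ell/(2\pi)-1$ nodes. ∎

**Lemma 3.** *If $p\in\mathcal T_n$ is scalar and $\|p\|_\infty=e^s$, then $\frac1{2\pi}\int\log(1+|p|^2)\ge2n\log\cosh(s/n)$.*

*Proof.* View $p$ as a polynomial in $z=e^{i\theta}$. By the Fejér–Riesz theorem there is a polynomial $Q$ of degree less than $n$, without zeros in the closed disc, such that $|Q|^2-|p|^2=1$ on the circle. Let $\gamma=p(0)/Q(0)$. The maximum principle gives $|\gamma|=\tanh t$ for some $t\ge0$. Put
$$p_1=\cosh t\cdot(p-\gamma Q)/z,\qquad Q_1=\cosh t\cdot(Q-\bar\gamma p).$$
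Then $|Q_1|^2-|p_1|^2=1$ on the circle, and $Q_1$ has no zeros in the closed disc. If $n\ge2$, both degrees are less than $n-1$; for $Q_1$ this is because the $z^{n-1}$ coefficient of $|Q|^2-|p|^2$ vanishes. Also $Q(0)=Q_1(0)\cosh t$, and $|p|+|Q|\le e^t(|p_1|+|Q_1|)$ on the circle.

After $n$ such steps, with parameters $t_1,\dots,t_n$, the pair consists of zero and a unimodular constant. Hence $\sum_it_i\ge s$, and
$$\frac1{2\pi}\int\log|Q|^2=2\log|Q(0)|=2\sum_i\log\cosh t_i.$$
Convexity of $\log\cosh$ finishes the proof. ∎

### A.2 Proof of Proposition 1: arbitrary messages

Let $k\in\{1,2\}$, fix $\epsilon\in(0,1)$, and note that $r\kappa=K$.

**Lower bound.** Apply Lemma 1 with $s=(1-\epsilon)k\pi\kappa/2$, so that $|I|<kK$. Write $u=u_\Phi$.

For $k=1$, choose a unit $x$ orthogonal to $\{a_j\}_{j\in I}$, as a function of these vectors only. The other $a_j$ are independent of $x$, so
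$$\mathbb E\|\mathcal A(ux^{\mathsf H})\|_2^2=\frac1m\sum_{j\notin I}\Phi_j^2\le\frac sK.$$
By Markov's inequality, $\Gamma_1\ge e^s/s$ with probability at least $1-1/s$.

For $k=2$, let $u'=Su$, where $S$ is the nilpotent shift, and put $\Delta=ux_1^{\mathsf H}+u'x_2^{\mathsf H}$. Then
$$\mathcal A(\Delta)_j=b_j^{\mathsf H}u\,(x_1^{\mathsf H}+e^{i\theta_j}x_2^{\mathsf H})a_j.$$
Choose a unit vector $(x_1,x_2)\in\mathbb C^{2K}$, depending only on $\{a_j\}_{j\in I}$, that makes these entries vanish on $I$. As before, $\mathbb E\|\mathcal A(\Delta)\|_2^2\le2s/K$. Since $u=S^{\mathsf H}u'$ and $\|(I_K+\zeta S)^{-1}\|\le K$ for $|\zeta|\le1$, the least singular value of $[u,u']$ is at least $\|u\|_2/(2K)$. Hence $\Gamma_2\ge e^s/(3sK)$ with high probability. This suffices when $\kappa/\log K\to\infty$.

**Upper bound.** Let $s=(1+\epsilon)k\pi\kappa/2$ and suppose $\Gamma_k>e^s$. Lemma 2 gives $P=pX^{\mathsf H}$, where $X\in\mathbb C^{K\times k}$ has orthonormal columns and $p$ takes values in $\mathbb C^{1\times k}$. Put $\delta=e^{-\eta s}$.

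*Step 1: many samples are small.* The sharp Remez inequality [17] states that a polynomial of degree at most $n$, bounded by $1$ on the unit circle outside a set of measure $\ell$, is bounded by $\mathsf T_n(\sec(\ell/4))$ on the whole circle. Apply it to the component of $\delta p$ along its peak value, with $\ell={\rm Leb}\{|p|>1/\delta\}=o(1)$. This yields $(1-\eta)s\le n\tan(\ell/4)$. By Lemma 2(c), the number of nodes with $|p|>1/\delta$ is at least
$$\Big(\frac2\pi-o(1)\Big)\frac{1-\eta}{1+\eta}\,rs\ \ge\ M:=\lceil(1+\epsilon/2)kK\rceil,$$
provided $\eta$ is small in terms of $\epsilon$. Let $U$ index $M$ such nodes, and put $d_j=p(\theta_j)/|p(\theta_j)|$. Lemma 2(a) gives
$$\sum_{j\in U}|d_jX^{\mathsf H}a_j|^2=O(K\delta^2).\tag{A.2}$$

*Step 2: discretization.* Pick a node $\theta_0\in J$, in one of $m$ ways. The set $U$ lies in a window of $O(K)$ indices around it, so there are $e^{O(K)}$ choices of $U$. Replace $X$ by a point of a $\delta$-net of isometries in operator norm, of size at most $(3/\delta)^{2kK}$.

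On the complex disc of radius $2|J|$ about $\theta_0$ we have $|p|\le e^{O(s)}$. Truncate the Taylor series of $p$ after $O(s)$ terms and round its coefficients, in the variable $(\theta-\theta_0)/|J|$. This approximates $p$ to within $1$ on $J$ by one of $e^{O(s^2)}$ deterministic functions. Using the approximant changes each $d_j$ by at most $2\delta$.

With high probability every such window of rows of $A$ has norm $O(\sqrt K)$. On this event, (A.2) survives both replacements.

*Step 3: union bound.* For fixed discretized data, the $M$ variables in (A.2) are i.i.d. $\mathcal{CN}(0,1)$. So (A.2) has probability at most $(CK\delta^2)^M/M!=e^{O(K)}\delta^{2M}$. The total probability is at most
$$m\,e^{O(K+s^2)}\delta^{2M-2kK}\le m\exp\big(O(K+s^2)-\epsilon\eta Ks\big),$$
which tends to zero because $s\to\infty$ and $s=o(K)$. ∎

### A.3 Proof of Proposition 1: PSK messages

**Upper bound.** We claim that each fixed unit $x$ satisfies
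$$\mathbb P(\Gamma(x)>e^s)\le m\,e^{-(1-o(1))rs^2}.\tag{A.3}$$
A union bound over $\mathcal X_q$ with $s=(1+\epsilon)\sqrt{\kappa\log q}$ then gives the upper bound. The choice $s=\log\log K$ gives $\Gamma(e_1)\le\log K$.

Suppose $\Gamma(x)>e^s$. Lemma 2 gives $P=px^{\mathsf H}$ with $p$ scalar and $\sum_j|p(\theta_j)g_j|^2\le rs$, where the $g_j=x^{\mathsf H}a_j$ are i.i.d. $\mathcal{CN}(0,1)$. Lemmas 2(b) and 3 give
$$\frac1{2\pi}\int\log_+|p|^2\ge(1-o(1))\frac{s^2}n.$$
Now integrate Lemma 2(c) with respect to $\log t$. The levels above $e^s/2$ cost $O(rs)$ and the counting errors cost $O(s^2)$. Therefore
$$\sum_j\log_+|p(\theta_j)|^2\ge(1-o(1))\frac{rs^2}{1+\eta}.$$
Since $\log_+|g|^{-2}\ge\log_+|p|^2-|pg|^2$, one of $m$ windows of $O(rs)$ consecutive indices has $\sum\log_+|g_j|^{-2}\ge(1-\eta)rs^2$. These summands are independent and stochastically dominated by standard exponentials. Chernoff's bound with parameter $1-\eta$ shows that the probability is at most $m\,\eta^{-O(rs)}e^{-(1-\eta)^2rs^2}$. As $\eta$ is arbitrary, (A.3) follows.

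**Lower bound.** Apply Lemma 1 with $s=(1-\epsilon)\sqrt{\kappa\log q}$. Put
$$t_j=\Phi_j^2,\qquad S_x=\sum_jt_j|a_j^{\mathsf H}x|^2,\qquad Y=q^{-K}\sum_{x\in\mathcal X_q}e^{-S_x}.$$
For large $K$,
$$p_0:=\mathbb EY=\prod_j(1+t_j)^{-1}\ge q^{-(1-\epsilon)K},\qquad\nu:=\sum_j\frac{t_j}{1+t_j}=O(rs)=o(K).$$
Let $\varrho$ be the inner product of two independent uniform elements of $\mathcal X_q$. It is the average of $K$ i.i.d. uniform $q$-th roots of unity. A Gaussian integral gives
$$\frac{\mathbb EY^2}{p_0^2}=\mathbb E\,\Xi(\varrho),\qquad\Xi(\varrho)=\prod_j\Big(1-\frac{|\varrho|^2t_j^2}{(1+t_j)^2}\Big)^{-1}\le\frac1{p_0}.$$

If $|\varrho|^2>1-c_1$, then all but an $O(c_1)$ fraction of the roots coincide. For a small constant $c_1$ this has probability at most $q^{-(1-\epsilon/2)K}=o(p_0)$. Otherwise $\Xi(\varrho)\le\exp(\nu|\varrho|^2/c_1)$. Hoeffding's inequality gives $\mathbb Ee^{cK|\varrho|^2}=O(1)$ for a small constant $c$. Since $\nu=o(K)$, Jensen's inequality gives $\mathbb E\exp(\nu|\varrho|^2/c_1)=1+o(1)$. Thus $Y\ge p_0/2$ with high probability.

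Next, $\mathbb E[S_xe^{-S_x}]=p_0\nu$. So the terms with $S_x>rs^2$ contribute $o(p_0)$ to $Y$ in expectation. With high probability, some $x\in\mathcal X_q$ therefore has $S_x\le rs^2$. For this message, $\Gamma(x)^2\ge m\|u_\Phi\|_2^2/S_x\ge e^{2s}/s^2$. ∎

## B Analysis: minimax risk

### B.1 Preliminaries

Write $\mathcal E(Z)=\mathcal A^*\mathcal A(Z)-Z$. The following lemma is proved in Appendix D.

**Lemma 4.** *With high probability, the following hold with universal constants.*

*(a) $\|A\|\le2\sqrt m$, $\ \|\mathcal A\|^2\lesssim\kappa\log m$, and $\mathbb E[\|\mathcal A^*(\xi)\|^4\mid A]\lesssim\sigma^4K^2$.*

*(b) Every $\Delta$ of rank at most two satisfies $\|\Delta\|_{\rm F}\lesssim\|\mathcal A(\Delta)\|_2+\sqrt K\max_j\|b_j^{\mathsf H}\Delta\|_2$.*

*(c) If $\Delta=ux^{\mathsf H}+hv^{\mathsf H}$ with $\|x\|_2=1$, $v\perp x$ and $h$ $\mu$-incoherent, then*
$$\|hv^{\mathsf H}\|_{\rm F}\le4\mu\|\mathcal A(\Delta)\|_2,\qquad\|\Delta\|_{\rm F}\lesssim\mu^2\Gamma(x)\|\mathcal A(\Delta)\|_2.$$

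*(d) All $h,v$ satisfy $\|\mathcal E(hv^{\mathsf H})\|\lesssim\kappa K^{-1/2}\sqrt m\|Bh\|_\infty\|v\|_2$. Consequently,*
$$\|\mathcal E(hv^{\mathsf H})\|\lesssim\kappa\|hv^{\mathsf H}\|_{\rm F},\qquad\|\mathcal A(hv^{\mathsf H})\|_2\lesssim\sqrt\kappa\|hv^{\mathsf H}\|_{\rm F},\qquad\|\mathcal A^*(\zeta)\|\lesssim\sqrt\kappa\|\zeta\|_2.$$

Part (c) applies to tangent vectors at points of $\mathcal M_\mu$. It also applies to differences of two elements of $\mathcal M_\mu$, with $x$ the message of either one. In Appendices B and C we work on the events of Proposition 1 and Lemma 4. Probabilities involving the noise are conditional on $A$.

**Lemma 5.** *Let $G\ge1$, and let $\mathcal D$ be a set of nonzero matrices of rank at most two on which $\|\Delta\|_{\rm F}\le G\|\mathcal A(\Delta)\|_2$. Then*
$$\mathbb E\sup_{\Delta\in\mathcal D}\frac{|\langle\xi,\mathcal A(\Delta)\rangle|^4}{\|\mathcal A(\Delta)\|_2^4}\lesssim\big(\sigma^2K\log(mG)\big)^2.$$

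*Proof.* The matrices $\Delta/\|\mathcal A(\Delta)\|_2$ have rank at most two and norm at most $G$. They admit an $m^{-2}$-net, chosen among themselves, of size $(mG)^{O(K)}$. Since $\|\mathcal A\|\le m$, passing to the net changes each inner product by at most $\|\xi\|_2/m$. What remains is a maximum of $(mG)^{O(K)}$ Gaussians of variance $\sigma^2$. ∎

### B.2 Proof of Theorem 1

For (a) and (b), let $\Gamma$ be the maximum of $\Gamma(x)$ over the allowed messages. Proposition 1 gives $\Gamma^2=e^{(1+o(1))E}$.

**Lower bound.** Fix a message $x$ attaining $\Gamma$. Every $h$ in the ball of radius $\tau/(3\sqrt K)$ about $\tau e_1$ is $2$-incoherent. On this ball we have a linear Gaussian model with Gram matrix $\Sigma_x$. Letting $\tau\to\infty$ in the van Trees inequality gives $\mathcal R\ge\sigma^2\,{\rm tr}\,\Sigma_x^{-1}$. Since ${\rm tr}\,\Sigma_x=(K/m)\|Ax\|_2^2\le4K$, we obtain $\mathcal R\ge\sigma^2\max\{K/4,\Gamma^2\}$.

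**Upper bound.** Put $L=\mu^2\kappa\log m$. Let $G=C\mu^2\Gamma\ge1$ be the bound from Lemma 4(c).

*Step 1: a pilot estimate.* Draw an independent copy $\xi'$ of $\xi$, and set $y^\pm=y\pm\xi'$. The noises $\xi^\pm=\xi\pm\xi'$ are independent with variance $2\sigma^2$. Averaging the final estimator over $\xi'$ removes this randomization without increasing the risk.

Let $\widetilde Z=\widetilde h\widetilde x^{\mathsf H}$ minimize $\|\mathcal A(Z)-y^+\|_2$ over $\mathcal M$. Write $\Delta=\widetilde Z-Z^\star$, $\rho=\|\mathcal A(\Delta)\|_2$ and $N=\mathcal A^*(\xi^+)$. Optimality gives
$$\rho^2\le2|\langle\xi^+,\mathcal A(\Delta)\rangle|\le2\sqrt2\,\|N\|\,\|\Delta\|_{\rm F}.$$
Lemma 5 yields $\mathbb E\rho^4\lesssim(\sigma^2KL)^2$. Lemma 4(b) yields $\|\Delta\|_{\rm F}\lesssim\rho+\beta(2\|\widetilde Z\|_{\rm F}+\|\Delta\|_{\rm F})$. Since $\beta\to0$,
$$\|\Delta\|_{\rm F}\lesssim\|N\|+\beta\|\widetilde Z\|_{\rm F}.\tag{B.1}$$
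If $\beta\|\widetilde Z\|_{\rm F}\le\sigma\sqrt K$, output $\widetilde Z$. This case contributes $O(\sigma^2K)$ to the risk.

*Step 2: refitting.* Otherwise let $T$ be the tangent space at $\widetilde Z$, and let $\mathcal A_T$ be the restriction of $\mathcal A$ to $T$. Output the least squares fit $\mathcal A_T^\dagger y^-$. We have $\|\mathcal A_T^\dagger\|\le G$, and the error equals
$$V+\mathcal A_T^\dagger\mathcal A(W)-W,\qquad V=\mathcal A_T^\dagger\xi^-,\quad W=\mathcal P_{T^\perp}Z^\star.$$

*Step 3: bias.* Lemma 4(c) and (B.1) give
$$\|W\|_{\rm F}=\sin\angle(h^\star,\widetilde h)\,\big\|Z^\star(I_K-\widetilde x\widetilde x^{\mathsf H})\big\|_{\rm F}\le\frac{\|\Delta\|_{\rm F}}{\|\widetilde Z\|_{\rm F}}\cdot4\mu\rho\lesssim\mu\beta\rho\Big(1+\frac{\|N\|}{\sigma\sqrt K}\Big).$$
The right side has second moment $O(\mu^2\beta^2\sigma^2KL)=O(\sigma^2L^3)$. Since $G^2\|\mathcal A\|^2\lesssim L^3\Gamma^2$, the terms with $W$ contribute $O(\sigma^2L^6\Gamma^2)$.

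*Step 4: variance.* Given $y^+$, the matrix $V\in T$ is Gaussian with covariance at most $2\sigma^2G^2\mathcal P_T$, and $\mathbb E\|\mathcal A(V)\|_2^2\le4\sigma^2K$. Summing over an orthonormal basis of $T$ and using the incoherence of $\widetilde h$ gives $\mathbb E\|b_j^{\mathsf H}V\|_2^2\le4\sigma^2G^2\beta^2$. The maximum over $j$ costs a factor $O(\log m)$. Lemma 4(b) now yields $\mathbb E\|V\|_{\rm F}^2\lesssim\sigma^2K+\sigma^2G^2L$.

Altogether $\mathcal R\lesssim\sigma^2(K+L^6\Gamma^2)$, and $L^6\Gamma^2\le K^{o(1)}e^{(1+o(1))E}$. The last expression is at most $K$ if $E\le\frac12\log K$, and at most $e^{(1+\epsilon)E}$ otherwise. This proves (a) and (b).

**Part (c).** A matrix attaining $\Gamma_2$ is a difference of two elements of $\mathcal M^\star$. Scale it so that its image under $\mathcal A$ has norm $\sigma$. Le Cam's two-point bound gives $\mathcal R\gtrsim\sigma^2\Gamma_2^2$. Conversely, by Lemma 5, least squares over $\mathcal M^\star$ has risk $O(\sigma^2\Gamma_2^2K\log(m\Gamma_2))$. Both bounds equal $\sigma^2e^{(2\pi+o(1))\kappa}$ when $\kappa/\log K\to\infty$. ∎

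### B.3 Proof of Theorem 2

**Upper bound.** The bound (B.1) also holds for least squares over $\mathcal B_\mu$, so $\mathcal R(\mathcal B_\mu)\lesssim\sigma^2K+\beta^2$. Combine this with Theorem 1(a).

**Lower bound.** The matrices $e_1v^{\mathsf H}$ with $\|v\|_2\le1$ form a linear model whose design has norm at most $2$. The van Trees inequality gives $\mathcal R(\mathcal B_\mu)\gtrsim\sigma^2K$.

For the other term we spread the peak of $\Phi$ into a plateau. Apply Lemma 1 with $s=(1-\epsilon/2)\pi\kappa/2$. Put
$$\ell=\lfloor\epsilon K/4\rfloor,\qquad\Lambda=\sum_j|\Phi_j|,\qquad\Psi(\theta)=\frac1\Lambda\sum_{l=1}^\ell\Phi(\theta-\theta_l).$$
By (A.1), $\Lambda\ge\sum_j\Phi_j^2/\|\Phi\|_\infty\ge re^s$. The set $I'=I+\{1,\dots,\ell\}$ has fewer than $K$ elements. The values $\Psi_j=\Psi(\theta_j)$ satisfy
$$|\Psi_j|\le1,\qquad\sum_j|\Psi_j|\le\ell,\qquad\sum_{j\in I'}\Psi_j\ge\ell\Big(1-\frac{2rs}\Lambda\Big)\ge\frac\ell2,\qquad\sum_{j\notin I'}\Psi_j^2\le\ell s^2e^{-2s}.$$
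Let $u$ be the coefficient vector with $\sqrt m|b_j^{\mathsf H}u|=|\Psi_j|$. The first three bounds and Cauchy–Schwarz give $\|u\|_2^2\asymp K/m$. Choose a unit $x$ orthogonal to $\{a_j\}_{j\in I'}$ as in A.2. By Markov's inequality, with high probability over $A$,
$$\|\mathcal A(ux^{\mathsf H})\|_2^2\le\frac Km\,s^3e^{-2s}\le e^{-(1-\epsilon)\pi\kappa}\|u\|_2^2.$$

For $0<t\le1$, let $h_\pm=\frac12(e_1\pm t\mu u/4)$. Then $\sqrt m\|Bh_\pm\|_\infty\le3\mu/8$ and $\|h_\pm\|_2=\frac12+o(1)$, so $h_\pm x^{\mathsf H}\in\mathcal B_\mu$. Take the largest $t\le1$ for which the images of these two signals under $\mathcal A$ are within distance $\sigma$. Their squared distance is then $\gtrsim\min\{\beta^2,\sigma^2e^{(1-\epsilon)\pi\kappa}\}$. Le Cam's bound completes the proof. ∎

## C Analysis: convex and nonconvex optimization

Write $N=\mathcal A^*(\xi)$ and $\Delta=\widehat Z-Z^\star$. Lemma 4(a) gives $\mathbb E\|N\|=o(\lambda)$.

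### C.1 Proof of Theorem 3(a)

Take a unit message $x$, to be chosen in Step 4. Let $\gamma=\Gamma(x)$, and let $u$ be a unit eigenvector of $\Sigma_x$ with eigenvalue $\gamma^{-2}$. Choose a coordinate vector $h$ with $|u^{\mathsf H}h|\ge K^{-1/2}$. Put $z=hx^{\mathsf H}$, let $T$ be its tangent space, and let $\mathcal H=\mathcal P_T\mathcal A^*\mathcal A\mathcal P_T$ on $T$. Lemma 4(c) gives $\|\mathcal H^{-1}\|\lesssim\mu^4\gamma^2$. Set $w=\mathcal H^{-1}z$.

*Step 1: the limit of strong signals.* Let $Z^\star=\tau z$, fix $\xi$, and send $\tau\to\infty$. Up to an additive constant, $g(\tau z+D)$ converges locally uniformly in $D$ to
$$F(D)=\|\mathcal A(D)\|_2^2-2\,{\rm Re}\langle N,D\rangle+2\lambda\big({\rm Re}\langle z,D\rangle+\|\mathcal P_{T^\perp}D\|_*\big).$$
Here the last bracket is the directional derivative of the nuclear norm at $z$. For $Z_{\rm cvx}$, every finite limit point of $\Delta$ therefore minimizes $F$.

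A nonzero stationary point of $f$ has factors of equal norm. It satisfies
$$\mathcal P_{\widehat T}\big(N-\mathcal A^*\mathcal A(\Delta)\big)=\lambda\widehat Z/\|\widehat Z\|_{\rm F},$$
where $\widehat T$ is the tangent space at $\widehat Z$. If $\Delta$ stays bounded, then $\widehat T\to T$ and $\mathcal P_{T^\perp}\Delta=O(1/\tau)$. So the only possible finite limit point is
$$\Delta_\infty=\mathcal H^{-1}\mathcal P_TN-\lambda w,$$
the minimizer of $F$ over $T$.

It suffices to bound the norms of all finite limit points from below with probability $\frac12-o(1)$. By Fatou's lemma, half of that bound then holds for large $\tau$ with probability at least $1/3$.

*Step 2: a bound for all sample sizes.* We have
$$\langle z,w\rangle=\sup_{0\ne D\in T}\frac{|\langle z,D\rangle|^2}{\|\mathcal A(D)\|_2^2}\ge\frac{\gamma^2}K,$$
by taking $D=ux^{\mathsf H}$. With probability $\frac12-o(1)$, both $\|N\|\le\lambda$ and ${\rm Re}\langle N,w\rangle\le0$. On this event $F(-\lambda w)\le-\lambda^2\gamma^2/K$, while every $D$ satisfies
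$$F(D)\ge-2\lambda\|\mathcal P_TD\|_*-2\lambda\|D\|_{\rm F}\ge-5\lambda\|D\|_{\rm F}.$$
For both estimators, every finite limit point therefore has norm at least $\lambda\gamma^2/(5K)$.

*Step 3: a sharper bound near the threshold.* Suppose $\kappa=O(\log K)$ and $\gamma^2\le K^{0.9}$. Lemma 4(d) gives $\|\mathcal E(hv^{\mathsf H})\|\le\epsilon_0\|v\|_2$ for all $v$, with $\epsilon_0=K^{-1/2+o(1)}$.

Write $w=u'x^{\mathsf H}+hv^{\mathsf H}$ with $v\perp x$. Pairing $\mathcal Hw=z$ with $hv^{\mathsf H}$ gives $0=\|v\|_2^2+\langle\mathcal E(hv^{\mathsf H}),w\rangle$, so $\|v\|_2\le\sqrt2\epsilon_0\|w\|_{\rm F}$. Pairing it with $ux^{\mathsf H}$ gives
$$u^{\mathsf H}h=\gamma^{-2}u^{\mathsf H}u'+u^{\mathsf H}\mathcal E(hv^{\mathsf H})x.$$
Hence $K^{-1/2}\le(\gamma^{-2}+\sqrt2\epsilon_0^2)\|w\|_{\rm F}\le2\gamma^{-2}\|w\|_{\rm F}$. By the symmetry of $N$, with probability at least $1/2$,
$$\|\Delta_\infty\|_{\rm F}\ge\lambda\|w\|_{\rm F}\ge\frac{\lambda\gamma^2}{2\sqrt K}.\tag{C.1}$$

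To cover $Z_{\rm cvx}$, we check that $\Delta_\infty$ is the unique minimizer of $F$ with probability $1-o(1)$. Let $\Pi$ be the orthogonal projection onto $\mathcal A(T)$, and put
$$Y=N-\mathcal A^*\mathcal A(\Delta_\infty)=\mathcal A^*(\xi-\Pi\xi)+\lambda\mathcal A^*\mathcal A(w).$$
Then $\mathcal P_TY=\lambda z$. Jensen's inequality gives $\mathbb E\|\mathcal A^*(\xi-\Pi\xi)\|\le\mathbb E\|N\|=o(\lambda)$. Since $w=z-\mathcal H^{-1}\mathcal P_T\mathcal E(z)$,
$$\|\mathcal P_{T^\perp}\mathcal A^*\mathcal A(w)\|\le\epsilon_0+\sqrt2\,\epsilon_0\|\mathcal A\|\,\|\mathcal H^{-1}\|^{1/2}=o(1).$$
So $\|\mathcal P_{T^\perp}Y\|\le\lambda/2$ with probability $1-o(1)$. In that case every $D\ne0$ satisfies
$$F(\Delta_\infty+D)-F(\Delta_\infty)\ge\|\mathcal A(D)\|_2^2+\lambda\|\mathcal P_{T^\perp}D\|_*>0.$$

*Step 4: choice of the message.* Put $\alpha=\pi\kappa/\log K$, so that $\alpha\ge\pi/(2\pi-\epsilon)>1/2$. Proposition 1 and Theorem 1 give $\Gamma_1^2=K^{\alpha(1+o(1))}$ and $\mathcal R(\mathcal M_\mu)\le\sigma^2K^{(1+o(1))\max\{1,\alpha\}}$.

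If $\alpha\ge3/2$, take $\gamma=\Gamma_1$. Step 2 gives a squared error $\gtrsim\sigma^2\gamma^4/K$, which exceeds $K^{0.4}\mathcal R(\mathcal M_\mu)$.

If $\alpha<3/2$, choose $x$ with $\gamma^2=\min\{\Gamma_1^2,K^{0.9}\}$. It exists because $\Gamma(\cdot)$ is continuous on the sphere and $\Gamma(e_1)\le\log K$. Now (C.1) gives a squared error $\gtrsim\sigma^2\gamma^4$. Its ratio to $\mathcal R(\mathcal M_\mu)$ is at least $K^{\min\{2\alpha-1,\,0.3\}-o(1)}$. ∎

### C.2 Proof of Theorem 3(b)

Here $\kappa\le\log K$ and $\Gamma_1^2\le K^{1/2-c}$ for some $c=c(\epsilon)>0$. Write $Z^\star=\tau hx^{\mathsf H}$ with unit vectors $h,x$. By Lemma 4(a,d) and Gaussian concentration, with probability $1-O(m^{-10})$,
$$\|N\|\lesssim\sigma\sqrt K,\qquad\sqrt m\|BNx\|_\infty\le\lambda K^{o(1)}.\tag{C.2}$$
For the second bound, note that $b_j^{\mathsf H}Nx$ has variance $\sigma^2\|\mathcal A(b_jx^{\mathsf H})\|_2^2\lesssim\sigma^2\kappa K/m$. The event (C.2) does not involve $\tau$, and we work on it.

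Let $\widehat Z$ minimize $g$, and put $R=\mathcal E(\Delta)$. The optimality condition is
$$N-\mathcal A^*\mathcal A(\Delta)\in\lambda\,\partial\|\widehat Z\|_*.\tag{C.3}$$
It says that $\widehat Z$ is obtained from $Z^\star+N-R$ by soft-thresholding the singular values at $\lambda$. Consequently,
$$\|R\|\le\lambda/2\quad\Longrightarrow\quad{\rm rank}\,\widehat Z\le1\ \text{ and }\ \|\Delta\|_{\rm F}\le3\lambda.\tag{C.4}$$

*Step 1: if $\|R\|\le\lambda/2$, then $\|R\|\le\lambda/4$.* If $\widehat Z=0$, then $\tau\le3\lambda$, and $\|R\|=\|\mathcal E(Z^\star)\|=o(\lambda)$ by Lemma 4(d).

Otherwise write $\widehat Z=\widehat h\widehat x^{\mathsf H}$ with $\|\widehat x\|_2=1$, and put $\nu=\lambda/\|\widehat h\|_2$. Decompose $\widehat x=\zeta x+x'$ with $x'\perp x$. Also write $\Delta=u\widehat x^{\mathsf H}-W$, where $W=Z^\star(I_K-\widehat x\widehat x^{\mathsf H})$. By (C.4),
$$\|x'\|_2\le\min\{1,3\nu\},\qquad\|W\|_{\rm F}\le3\lambda,\qquad\frac{\nu\tau}{1+\nu}\le3\lambda.$$
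Multiplying (C.3) by $\widehat x$ gives
$$(\Sigma_{\widehat x}+\nu I_K)u=\zeta Nx-\nu Z^\star\widehat x+\mathcal E(W)\widehat x+Nx'.$$
Therefore $u=u_0+u_1+u_2$, where
$$u_0=\frac{\zeta Nx-\nu Z^\star\widehat x}{1+\nu},\qquad u_1=(\Sigma_{\widehat x}+\nu I_K)^{-1}\mathcal E(W-u_0\widehat x^{\mathsf H})\widehat x,\qquad u_2=(\Sigma_{\widehat x}+\nu I_K)^{-1}Nx'.$$
We bound the three contributions to $R$ with Lemma 4(d).

- By (C.2), $\sqrt m\|Bu_0\|_\infty\le\lambda K^{o(1)}$. The left factor of $W$ is the incoherent vector $h$. Hence $\|\mathcal E(u_0\widehat x^{\mathsf H}-W)\|\le\lambda K^{-1/2+o(1)}$.
- It follows that $\|u_1\|_2\le\Gamma_1^2\lambda K^{-1/2+o(1)}\le\lambda K^{-c/2}$. Hence $\|\mathcal E(u_1\widehat x^{\mathsf H})\|=o(\lambda)$.
- We have $\|u_2\|_2\le\|Nx'\|_2/\nu\le3\|N\|$. Since $t/(t+\nu)^2\le1/(4\nu)$ for $t\ge0$, also $\|\mathcal A(u_2\widehat x^{\mathsf H})\|_2\le\|Nx'\|_2/(2\sqrt\nu)\le\|N\|$. Hence $\|\mathcal E(u_2\widehat x^{\mathsf H})\|\lesssim\sqrt\kappa\|N\|\lesssim\sigma\sqrt{K\log K}$, which is at most $\lambda/8$ for large $C_\lambda$.

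The sum is at most $\lambda/4$ for large $K$.

*Step 2: continuation in the signal strength.* Let the strength vary over $[0,\tau]$ with $\xi$ fixed. The set of pairs (strength, minimizer of $g$) is compact with nonempty convex fibers, so it is connected. At strength zero, $\widehat Z=0$ is a minimizer and $R=0$. By Step 1, the continuous function $\|R\|$ takes no value in $(\lambda/4,\lambda/2]$. Thus $\|R\|\le\lambda/4$ throughout, and (C.4) proves the claim for $Z_{\rm cvx}$.

Finally, $f(h,x)\ge g(hx^{\mathsf H})$ for all $h,x$, with equality for factors of equal norm. Since $g$ has a minimizer of rank at most one, $Z_{\rm ncvx}$ also minimizes $g$. ∎

## D Proof of Lemma 4

We use one fact repeatedly. For a deterministic diagonal matrix $D$, the matrix $B^{\mathsf H}DA$ is distributed as $(B^{\mathsf H}DD^{\mathsf H}B)^{1/2}$ times a $K\times K$ standard Gaussian matrix. Hence
$$\big(\mathbb E\|B^{\mathsf H}DA\|^4\big)^{1/4}\lesssim\sqrt K\,\|DB\|.\tag{D.1}$$

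**Part (a).** The bound on $\|A\|$ is standard. The operator $\mathcal A^*\mathcal A$ has mean equal to the identity. It is a sum of independent positive rank-one operators of norms $(K/m)\|a_j\|_2^2$, and with high probability all these norms are at most $2\kappa$. The matrix Chernoff inequality [18], applied to the truncated summands, gives $\|\mathcal A\|^2\lesssim\kappa\log m$.

The matrix Laplace transform bound [18] with parameter $r/2$ gives
$$\mathbb P\big(\|{\rm diag}(\xi)B\|^2\ge t\sigma^2\big)\le K2^re^{-rt/2}.$$
Since $r\ge\log K$, we get $\mathbb E\|{\rm diag}(\xi)B\|^4\lesssim\sigma^4$. The function $A\mapsto(\mathbb E_\xi\|B^{\mathsf H}{\rm diag}(\xi)A\|^4)^{1/4}$ is therefore $O(\sigma)$-Lipschitz, and its mean is $O(\sigma\sqrt K)$ by (D.1). Gaussian concentration finishes this part.

**Part (b).** For $w\in\mathbb R^m$ define the seminorm
$$F(w)=\sup_{\|H\|_*\le1}\Big|\sum_jw_j\big(|{\rm Re}\,b_j^{\mathsf H}Ha_j|-\pi^{-1/2}\|b_j^{\mathsf H}H\|_2\big)\Big|.$$
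The summands are centered. Symmetrization, the contraction principle [10] and (D.1) give $\mathbb EF(w)\lesssim\sqrt K\|w\|_\infty$. Also $F(w)$ is $\|w\|_\infty$-Lipschitz in $A$. Thus
$$\mathbb P\big(F(w)>\|w\|_\infty(C\sqrt K+t)\big)\le e^{-t^2}.$$

Let $\mathcal W$ be the set of vectors $(\|b_j^{\mathsf H}V\|_2)_j$, with $V\in\mathbb C^{K\times2}$, whose entries are at most one. It is a $1$-Lipschitz image in $\ell_\infty$ of the unit ball of a norm on $\mathbb C^{2K}$. So it has $2^{-l}$-nets of size $(3\cdot2^l)^{4K}$ for all $l\ge0$. Chaining with $t=C\sqrt{(l+1)K}$ at level $l$ gives $\sup_{\mathcal W}F\lesssim\sqrt K$ with high probability.

For $\Delta\neq0$ of rank at most two, take $w_j=\|b_j^{\mathsf H}\Delta\|_2$ and $H=\Delta/\|\Delta\|_*$. Then $w/\|w\|_\infty\in\mathcal W$ and $\|w\|_2=\|\Delta\|_{\rm F}$. Cauchy–Schwarz gives
$$\pi^{-1/2}\|\Delta\|_{\rm F}^2\le\|\Delta\|_{\rm F}\|\mathcal A(\Delta)\|_2+C\sqrt K\|w\|_\infty\|\Delta\|_{\rm F}.$$

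**Part (c).** Put $n=m/(2\mu^2)$ and
$$S(\Delta)=\Big\{j:|b_j^{\mathsf H}\Delta a_j|^2<\frac{\|b_j^{\mathsf H}\Delta\|_2^2}{8\mu^2}\Big\}.$$
We first show that, with high probability, $|S(\Delta)|\le n$ for every $\Delta$ of rank at most two.

Define $S'(\Delta)$ in the same way from an independent copy $A'$. For fixed $\Delta$ we have $\mathbb E|S'|\le n/4$, so $|S'|\le n/2$ with probability at least $1/2$. The failure probability is thus at most twice the probability that some $\Delta$ has $|S|>n$ and $|S'|\le n/2$.

Warren's bound, in the form given in [5], says that $M$ real polynomials of degree at most $d$ in $k\le M$ variables have at most $(8edM/k)^k$ sign patterns in $\{-,0,+\}^M$. Factor $\Delta$ into two $K\times2$ matrices, so that $M=2m$, $d=4$ and $k=8K$. This leaves at most $m^{8K}$ pairs $(S,S')$.

Now exchange each $a_j$ with $a_j'$ independently with probability $1/2$. For a fixed pair, $|S|+|S'|$ does not change, and the event requires $|S|-|S'|\ge(|S|+|S'|)/3\ge n/3$. By Hoeffding's inequality this has probability at most $e^{-n/18}$. Finally, $2m^{8K}e^{-n/18}\to0$ for large $C_0$.

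For $\Delta$ as in (c), we have $\|b_j^{\mathsf H}\Delta\|_2\ge|b_j^{\mathsf H}h|\,\|v\|_2$. Incoherence gives $\sum_{j\in S(\Delta)}|b_j^{\mathsf H}h|^2\le\|h\|_2^2/2$. Summing over $j\notin S(\Delta)$ yields $\|\mathcal A(\Delta)\|_2^2\ge\|hv^{\mathsf H}\|_{\rm F}^2/(16\mu^2)$, which is the first claim.

Since $\|A\|\le2\sqrt m$, it follows that $\|\mathcal A(hv^{\mathsf H})\|_2\le2\mu\|hv^{\mathsf H}\|_{\rm F}\le8\mu^2\|\mathcal A(\Delta)\|_2$. Hence $\|u\|_2\le9\mu^2\Gamma(x)\|\mathcal A(\Delta)\|_2$. The second claim follows because $\Gamma(x)\ge1/2$.

**Part (d).** Fix unit vectors $u,v,v'$ and a vector $h$ with $\|Bh\|_\infty\le1$. Then
$$u^{\mathsf H}\mathcal E(hv^{\mathsf H})v'=\sum_jc_j\big(v^{\mathsf H}a_ja_j^{\mathsf H}v'-v^{\mathsf H}v'\big),\qquad c_j=u^{\mathsf H}b_jb_j^{\mathsf H}h,$$
with $\|c\|_2\le1$ and $\|c\|_\infty\le\sqrt{K/m}$. By Bernstein's inequality, this sum is $O(\sqrt K+K\sqrt{K/m})=O(\kappa\sqrt{m/K})$ with probability at least $1-e^{-30K}$.

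Take $1/8$-nets of the four unit balls, using the norm $\|B\cdot\|_\infty$ for $h$. Each net has at most $17^{2K}$ points. By multilinearity, the supremum is at most twice the maximum over the nets. A union bound proves the first estimate.

The inequality $\|Bh\|_\infty\le\sqrt{K/m}\,\|h\|_2$ gives the second estimate. Pairing with $hv^{\mathsf H}$ gives the third, and the fourth is its dual. ∎
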